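\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\nt}{\nabla_\theta}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{Continuous-Time Natural Policy Gradient without Fisher Nondegeneracy:\\ Second-Order Residuals and Optimal Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

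\begin{document}
\maketitle

\begin{abstract}
For entropy-regularized control of a diffusion, natural policy gradient is known to converge geometrically when the Fisher matrix is bounded below by $\mu>0$ and the step size $h$ is of order $\mu$. Without that bound, the known guarantee has a residual of order $h$. We prove that the residual is of order $h^2$, and that it disappears once $h$ is of order $\sqrt\mu$. Critic and regression errors also enter quadratically. The parametrization may be nonlinear, and the control may act on both the drift and the diffusion. An adaptive step size reaches any accuracy $\ve$ above the error level in $O(\min\{\ve^{-1/2},\mu^{-1/2}\}+\log(1/\ve))$ iterations. No algorithm with local access to the parametrization can improve the first term. These exponents require moments of order $28$. With only the eight moments assumed in earlier work, we obtain the residual $h^{7/6}$ and the complexity $O(\min\{\ve^{-6/7},\mu^{-6/7}\}+\log(1/\ve))$. The main tool is a coupling estimate for Fisher matrices taken under different occupancy measures.
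\end{abstract}

\section{Introduction}

In continuous-time reinforcement learning, an agent steers a stochastic differential equation with a randomized feedback policy \cite{WZZ,JZ}. The policy usually belongs to a parametrized family. Natural policy gradient \cite{Kakade} improves it by regressing an estimate of the advantage on the score of the family and moving the parameter along the fitted coefficient vector. Every iteration requires a new policy evaluation, so the number of iterations is a basic measure of cost.

Hernandez, Qing, Zhou and Zhu \cite[Theorem 4.3]{HQZZ} gave a convergence bound for this update with nonlinear dynamics and a general parametrization. They control a functional $\cE_n$, the sum of the optimality gap and a relative entropy to the optimal policy. With temperature $\lambda$, discount rate $\beta$ and step size $h$, their bound is
\begin{equation}\label{eq:old}
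\cE_n\le(1-\lambda h)^n\cE_0+\frac{2\ve_1}{\beta}+\frac{\ve_2}{\lambda\beta}.
\end{equation}
Here $\ve_1$ is linear and $\ve_2$ is quadratic in the critic and regression errors. The bound requires the Fisher matrix to be at least $\mu>0$ along the update directions, and its proof requires $h\lesssim\mu$. If the Fisher condition is dropped, they obtain an additional residual of order $h$. Their example shows that some residual must remain, but it does not determine the order.

Redundant parameters make the Fisher matrix singular, and nearly redundant ones make $\mu$ small. In these cases the bounds of \cite{HQZZ} require about $\ve^{-1}\log(1/\ve)$ or $\mu^{-1}\log(1/\ve)$ iterations to reach accuracy $\ve$. We determine the correct dependence on $h$, $\mu$ and $\ve$.

\subsection*{Our contribution}

We study the same update and the same functional as \cite{HQZZ}. Our hypotheses contain a moment order $k\in[8,28]$. For $k=8$ they follow from the hypotheses of \cite{HQZZ} without the Fisher condition. For larger $k$ only the moment bounds are strengthened.

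First, we prove a one-step estimate (Theorem~\ref{thm:step}) in which a step $hw$ costs $h(h|w|^2)^{\gamma}$, where $\gamma=(k+20)/24$. The estimate in \cite{HQZZ} corresponds to $\gamma=1$. The proof compares the Fisher matrices under the current and the optimal occupancy measures by a coupling, and it needs no bound on their density ratio.

Second, we derive convergence bounds for prescribed and for adaptive step sizes (Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}). The table gives their orders when the update directions are bounded by a constant.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & \cite{HQZZ} & Here, $k=8$ & Here, $k=28$\\\hline
Residual without Fisher condition & $h$ & $h^{7/6}$ & $h^2$\\
Step size that removes the residual & $\mu$ & $\mu^{6/7}$ & $\mu^{1/2}$\\
Floor due to errors of size $\eta$ & $\eta$ & $\eta^2$ & $\eta^2$\\
Iterations without Fisher condition & $\ve^{-1}\log\frac1\ve$ & $\ve^{-6/7}$ & $\ve^{-1/2}$\\
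Iterations with Fisher condition & $\mu^{-1}\log\frac1\ve$ & $\mu^{-6/7}+\log\frac1\ve$ & $\mu^{-1/2}+\log\frac1\ve$
\end{tabular}
\end{center}

Third, we show that the last column is sharp. An explicit example attains the floor $h^2+\eta^2$ (Proposition~\ref{prop:floor}). A lower bound for randomized algorithms with local access to the parametrization matches the iteration counts up to the additive logarithm (Theorem~\ref{thm:lower}).

\subsection*{Related work}

\paragraph{Policy optimization in continuous time.}
The exploratory formulation is due to \cite{WZZ}, and the advantage rate and the performance difference identity to \cite{JZ,ZTY}. Convergence of policy flows is studied in \cite{ZL,SSZ}. Discrete updates in function space are studied in \cite{RSZ,KSSZ} and, with a nonlinearly controlled diffusion coefficient, in \cite{YDT}. These methods do not linearize a parametrization, so Fisher conditioning does not arise for them. The recent work \cite{YZYZ} gives a local guarantee for policy iteration from a fixed batch of data. Our starting point is \cite{HQZZ}, from which we take the setting, the functional $\cE$ and the decomposition of its increment.

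\paragraph{Natural policy gradient in discrete time.}
The relative entropy potential and the transfer error were used in \cite{AKLM} to prove the rate $n^{-1/2}$ for smooth policy classes. Faster rates for such classes were obtained under Fisher nondegeneracy in \cite{LZBY}. For log-linear policies with entropy regularization, \cite{CHS} proves the rate $\widetilde O(1/n)$, and a geometric rate under further conditions on the features and on concentrability. Geometric rates are also known for unregularized log-linear policies with increasing steps \cite{YDGLX}, and for methods that solve a nonlinear regression problem at each step \cite{AYR}. We know of no earlier rate faster than $1/n$ for the natural gradient step with a general nonlinear parametrization and a degenerate Fisher matrix.

\paragraph{Newton-type methods and lower bounds.}
Our exponents agree with those of damped Newton and Gauss--Newton methods for nonlinear equations \cite{Nes,PT}. Our adaptive step is modeled on Algorithm~3 of Polyak and Tremba \cite{PT}, whose step is the residual norm divided by the squared length of the Newton direction. Their analysis uses a fixed norm and a known residual. In policy optimization the norm changes with the policy, and $\cE$ cannot be observed. Our lower bound adapts the chain function and the random rotation argument of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Yudin and Gasnikov \cite{YG} use a chain whose gradient is bounded away from zero to prove that Gauss--Newton methods are optimal for uniformly nondegenerate equations. We claim no new technique for the lower bound; its role is to show that our upper bounds are sharp.

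\section{Continuous-time reinforcement learning}\label{sec:setting}

States lie in $\R^d$ and actions in a Borel set $\A\subseteq\R^m$ with reference measure $\nu$. A policy is a strictly positive continuous probability density $\pi(a|s)$ with respect to $\nu$. We abbreviate
\[
\int\varphi\,\pi:=\int_\A\varphi(s,a)\pi(a|s)\,\nu(\rd a),
\qquad
\iint\varphi\,\pi\,\rd\rho:=\int_{\R^d}\Big(\int\varphi\,\pi\Big)\rho(\rd s).
\]
The symbol $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We put $\jp{s}:=1+|s|$ and $\ell=\ell(s,a):=1+|s|+|a|$.

The model consists of a drift $b(s,a)$, a volatility $\sigma(s,a)$ with $\Sigma:=\sigma\sigma^\top$, and a reward $r(s,a)$. A policy $\pi$ drives the exploratory diffusion
\begin{equation}\label{eq:sde}
\rd s_t=b^\pi(s_t)\,\rd t+\sigma^\pi(s_t)\,\rd W_t,
\qquad
b^\pi:=\int b\,\pi,\quad \Sigma^\pi:=\int\Sigma\,\pi,\quad \sigma^\pi:=(\Sigma^\pi)^{1/2}.
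\end{equation}
Write $\cL^aV:=b\cdot\nabla V+\frac12\Sigma:\nabla^2V$ and $\cL^\pi V:=\int(\cL^aV)\,\pi$. Fix $\beta,\lambda>0$ and an initial law $\rho_0$. The regularized reward, the value function and the objective are
\[
r^\pi_\lambda:=\int(r-\lambda\log\pi)\,\pi,
\qquad
V^\pi(s):=\E\Big[\int_0^\infty e^{-\beta t}r^\pi_\lambda(s_t)\,\rd t\,\Big|\,s_0=s\Big],
\qquad
J[\pi]:=\int V^\pi\,\rd\rho_0 .
\]
The discounted occupancy measure $\rho^\pi$ is the law of $s_\tau$, where $s_0\sim\rho_0$ and $\tau$ is an independent exponential time of rate $\beta$.

For two policies, $\KL{\pi_1}{\pi_2}:=\int\pi_1\log(\pi_1/\pi_2)$ and $H^2(\pi_1,\pi_2):=\int(\sqrt{\pi_1}-\sqrt{\pi_2})^2$ are functions of the state. We use the standard inequalities
\begin{equation}\label{eq:hell}
H^2(\pi_1,\pi_2)\le\KL{\pi_1}{\pi_2},
\qquad
\int|\varphi|\,|\pi_1-\pi_2|\le H(\pi_1,\pi_2)\Big(2\int\varphi^2(\pi_1+\pi_2)\Big)^{1/2}.
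\end{equation}

\paragraph{Overview.}
Section~\ref{sec:pg} states the hypotheses and the coupling estimate. Section~\ref{sec:conv} contains the convergence theorems, and Section~\ref{sec:sharp} shows that they are sharp. Proofs that are only sketched in the text are given in full in the appendix.

\section{Policy gradient}\label{sec:pg}

Let $(\pi^\theta)_{\theta\in\Theta}$ be a family of policies indexed by an open set $\Theta\subseteq\R^p$, and let $\Theta_0\subseteq\Theta$. Let $\pi^*$ be a comparison policy, typically the optimal one. Set $\Pi_0:=\{\pi^\theta:\theta\in\Theta_0\}\cup\{\pi^*\}$ and $\rho^*:=\rho^{\pi^*}$.

\begin{assumption}[Regularity of order $k$]\label{ass:reg}
There are $k\in[8,28]$, $\Lambda\ge1$ and $\beta_0\in[0,\beta)$ such that the following hold for all $\pi\in\Pi_0$, $\theta\in\Theta_0$, $s,x,y\in\R^d$ and $a\in\A$.
\begin{enumerate}
\item[(i)] \emph{Model.} The maps $b,\sigma,r$ are continuous, $\Sigma\succeq\Lambda^{-1}I_d$, $|b|+|\sigma|\le\Lambda\ell$, and $|r|\le\Lambda\ell^2$.
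\item[(ii)] \emph{Moments.} We have $\int\ell^k\pi\le\Lambda\jp{s}^k$ and $\int\jp{s}^k\,\rd(\rho_0+\rho^\pi)\le\Lambda$.
\item[(iii)] \emph{Densities.} We have $|\log\pi|\le\Lambda\ell^2$ and
\[
\int_\A(1+|a|^8)\,|\pi(a|x)-\pi(a|y)|\,\nu(\rd a)\le\Lambda(1+|x|+|y|)^8|x-y|.
\]
\item[(iv)] \emph{Closed loop.} The maps $b^\pi,\sigma^\pi$ are Lipschitz, and
\[
2(x-y)\cdot(b^\pi(x)-b^\pi(y))+2|\sigma^\pi(x)-\sigma^\pi(y)|^2\le\beta_0|x-y|^2 .
\]
The function $V^\pi$ is $C^2$, solves $\beta V^\pi=r_\lambda^\pi+\cL^\pi V^\pi$, and satisfies $|V^\pi|\le\Lambda\jp{s}^2$ and $|\nabla V^\pi|+|\nabla^2V^\pi|\le\Lambda\jp{s}$.
\item[(v)] \emph{Parametrization.} The map $\theta\mapsto\log\pi^\theta(a|s)$ is twice differentiable, $|\nt\log\pi^\theta|+|\nt^2\log\pi^\theta|_{\rm op}\le\Lambda\ell^2$, and
\[
|\nt\log\pi^\theta(a|x)-\nt\log\pi^\theta(a|y)|\le\Lambda(1+|x|+|y|+|a|)^2|x-y|.
\]
\item[(vi)] \emph{Comparison policy.} We have $J[\pi^*]\ge J[\pi^\theta]$.
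\end{enumerate}
\end{assumption}

The moment order determines two exponents,
\begin{equation}\label{eq:exponents}
\alpha:=\frac{k-4}{k+20}\in\Big[\frac17,\frac12\Big],
\qquad
\gamma:=\frac1{1-\alpha}=\frac{k+20}{24}\in\Big[\frac76,2\Big].
\end{equation}
They satisfy $3+4\gamma\le k$. From now on, $C$ denotes a constant that depends only on $\Lambda,\beta,\beta_0,\lambda$ and $k$, and that may change between occurrences. By Jensen's inequality, (ii) gives
\begin{equation}\label{eq:moments}
\int\ell^j\pi\le C\jp{s}^j,
\qquad
\iint\ell^j\pi_1\,\rd\rho^{\pi_2}\le C
\qquad(0\le j\le k,\ \ \pi,\pi_1,\pi_2\in\Pi_0).
\end{equation}

\begin{remark}[Relation to the hypotheses of \cite{HQZZ}]\label{rem:hyp}
Assumptions 1, 2 and 4(1) of \cite{HQZZ}, with an optimal admissible $\pi^*$ and matrix norms read as Frobenius norms, imply Assumption~\ref{ass:reg} with $k=8$ on their compact set $\Theta_0$. Items (i), (iii), (v) and the moments of $\pi$ and $\rho_0$ are assumed there directly. The bounds on $V^\pi$ and $\rho^\pi$ are their Proposition~A.1 and Remark~A.3. Their discount condition gives $2v\cdot\nabla b^\pi v+3|\nabla\sigma^\pi|^2\le\beta_0<\beta$ for all unit vectors $v$, and integrating along $[x,y]$ gives the inequality in (iv).

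Passing to $k=28$ changes only (ii). For example, it costs nothing when $b$ and $\sigma$ are bounded, $\rho_0$ is Gaussian or compactly supported, and the policies are Gaussian with bounded covariance and means of linear growth. We do not need $\Theta_0$ to be compact.
\end{remark}

\subsection{Advantage function and performance difference}

The advantage of $\pi$ is $A^\pi:=r-\lambda\log\pi+\cL^aV^\pi-\beta V^\pi$. The next lemma is known \cite{ZTY,HQZZ}; the appendix recalls its proof under our hypotheses.

\begin{lemma}[Performance difference]\label{lem:pdl}
Under Assumption~\ref{ass:reg}, all $\pi,\widehat\pi\in\Pi_0$ satisfy $|A^\pi|\le C\ell^3$, $\int A^\pi\pi=0$, and
\[
\beta\big(J[\widehat\pi]-J[\pi]\big)=\iint A^\pi\widehat\pi\,\rd\rho^{\widehat\pi}-\lambda\int\KL{\widehat\pi}{\pi}\,\rd\rho^{\widehat\pi}.
\]
\end{lemma}

As in \cite{HQZZ}, we measure progress by
\[
\cE(\theta):=J[\pi^*]-J[\pi^\theta]+\frac\lambda\beta\cD(\theta),
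\qquad
\cD(\theta):=\int\KL{\pi^*}{\pi^\theta}\,\rd\rho^*.
\]
For $\theta\in\Theta_0$, Lemma~\ref{lem:pdl} and items (iii) and (vi) give
\begin{equation}\label{eq:E}
\cE(\theta)=\frac1\beta\iint A^{\pi^\theta}\pi^*\,\rd\rho^*,
\qquad
0\le\frac\lambda\beta\cD(\theta)\le\cE(\theta)\le C.
\end{equation}

\subsection{Stability of the Fisher form}

A policy step increases $J$ by an amount measured under the occupancy measure of the new policy. It perturbs $\cD$ by an amount measured under $\rho^*$. In \cite{HQZZ} these two amounts are compared through the smallest Fisher eigenvalue. We compare them directly.

\begin{proposition}[Stability of the Fisher form]\label{prop:fisher}
Let Assumption~\ref{ass:reg} hold. Let $\theta\in\Theta_0$, $w\in\R^p$ and $q:=w^\top\nt\log\pi^\theta$. Then, for all $\pi_1,\pi_2\in\Pi_0$,
\[
\Big|\iint q^2\pi^\theta\,\rd\rho^{\pi_1}-\iint q^2\pi^\theta\,\rd\rho^{\pi_2}\Big|
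\le C|w|^2\Big(\int H^2(\pi_1,\pi_2)\,\rd\rho^{\pi_1}\Big)^{\alpha}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
The two diffusions may have mutually singular path laws, so we use the classical synchronous coupling in place of a change of measure. At a state $s$, their coefficients differ by at most $C\jp{s}^2H(\pi_1,\pi_2)$. We divide the squared distance between the processes by the fourth power of their running maximum. This weight is monotone, so its contribution to It\^o's formula has a favorable sign, and it cancels the polynomial factor. H\"older's inequality then removes the weight at the cost of the exponent $\alpha$.
\end{proof}

\section{A convergence analysis}\label{sec:conv}

\subsection{The one-step estimate}

\begin{definition}[Admissible step and its error]\label{def:step}
A triple $(\theta,w,h)$ with $w\in\R^p$ and $h>0$ is an admissible step if the segment from $\theta$ to $\theta':=\theta+hw$ lies in $\Theta_0$. For such a step, put $\pi:=\pi^\theta$, $\pi':=\pi^{\theta'}$, $\rho':=\rho^{\pi'}$, and
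\[
q:=w^\top\nt\log\pi,
\qquad
\Delta:=q-A^\pi,
\qquad
\|\varphi\|^2:=\iint\varphi^2\pi\,\rd\rho',
\qquad
\|\varphi\|_*^2:=\iint\varphi^2(\pi+\pi^*)\,\rd\rho^*.
\]
The Fisher matrix of the step is the symmetric matrix $F$ with $v^\top Fv=\|v^\top\nt\log\pi\|^2$ for all $v\in\R^p$. The error of the step is
\begin{equation}\label{eq:delta}
\delta:=\frac1{\lambda\beta}\bigg(\frac12\|\Delta\|^2+\min\Big\{\lambda\Big|\iint\Delta\,\pi^*\,\rd\rho^*\Big|,\ 2\|\Delta\|_*^2\Big\}\bigg).
\end{equation}
\end{definition}

The direction $w$ is arbitrary. If it is obtained by regressing an estimated advantage on the score, then $\Delta$ is the sum of the critic error and the regression error. The matrix $F$ is the one used in \cite{HQZZ}.

\begin{remark}[Size of the error]\label{rem:delta}
Assumption 4(3)--(4) of \cite{HQZZ} gives $|\iint\Delta\,\pi^*\,\rd\rho^*|\le2\ve_1$ and $\|\Delta\|^2\le2\ve_2$. Hence $\delta\le2\ve_1/\beta+\ve_2/(\lambda\beta)$, which is the floor in \eqref{eq:old}. The second entry of the minimum can be much smaller. If $|\Delta|\le\eta\ell^3$, then $\delta\le C\eta^2$ by \eqref{eq:moments}, whereas $\ve_1$ is in general of order $\eta$. In particular, an error that is of first order in the observation interval has only a second-order effect.
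\end{remark}

\begin{theorem}[One-step estimate]\label{thm:step}
Let Assumption~\ref{ass:reg} hold. There are $h_0\in(0,\min\{1,1/\lambda\}]$ and $C_0>0$, depending only on $\Lambda,\beta,\beta_0,\lambda$ and $k$, such that every admissible step with $h\le h_0$ satisfies
\begin{equation}\label{eq:step}
\cE(\theta')\le\Big(1-\frac{\lambda h}2\Big)\cE(\theta)-\frac h{4\beta}\,w^\top Fw+C_0\,h\,(h|w|^2)^\gamma+\lambda h\,\delta .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The first-order terms are those of \cite{HQZZ}. They contribute about $-\lambda h\cE$ and $-h\|q\|^2/\beta$. There are three second-order terms, each of which is bounded by $Ch^2|w|^2$ in \cite{HQZZ}. We show that each has an additional small factor.

The remainder in the expansion of $\pi'$ is integrated against $A^\pi$, so it carries the factor $\|A^\pi\|$. The remainder in the expansion of $\log\pi'$ is integrated against $\pi^*-\pi$, so it carries the factor $\sqrt\cD$. The relative entropies between $\pi$ and $\pi'$ are of size $h^2\int q^2\pi$ and are integrated against $\rho'$ and $\rho^*$. By Proposition~\ref{prop:fisher}, they are at most $Ch^2(\|q\|^2+|w|^2\cD^\alpha)$ up to higher-order terms. Young's inequality absorbs the small factors into the first-order terms and leaves $h(h|w|^2)^\gamma$.
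\end{proof}

\subsection{Prescribed step sizes}

We now consider the iteration $\theta^{(n+1)}=\theta^{(n)}+h_nw^{(n)}$. Write $\cE_n:=\cE(\theta^{(n)})$, and let $F_n$ and $\delta_n$ be the Fisher matrix and the error of the $n$th step.

\begin{assumption}[Iterates]\label{ass:iter}
Every step is admissible. There are $K>0$, $\bar\delta\ge0$ and $\mu\ge0$ such that, for all $n$,
\[
|w^{(n)}|\le K,\qquad \delta_n\le\bar\delta,\qquad w^{(n)\top}F_nw^{(n)}\ge\mu|w^{(n)}|^2 .
\]
\end{assumption}

The value $\mu=0$ is allowed, and it imposes no condition on the Fisher matrices. Since \eqref{eq:step} is a deterministic inequality, the results below also apply pathwise to directions computed from data.

\begin{theorem}[Convergence with prescribed steps]\label{thm:fixed}
Let Assumptions~\ref{ass:reg} and~\ref{ass:iter} hold.
\begin{enumerate}
\item[(a)] If $h_n=h\le h_0$ for all $n$, then
\begin{equation}\label{eq:fixed}
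\cE_n\le\Big(1-\frac{\lambda h}2\Big)^n\cE_0+2\bar\delta+\frac{2C_0}\lambda\,(hK^2)^\gamma .
\end{equation}
\item[(b)] If moreover $4\beta C_0K^{2\gamma-2}h^\gamma\le\mu$, then \eqref{eq:fixed} holds without its last term.
\item[(c)] If $h_n=8/(\lambda(n+n_0))$ with $n_0\ge8/(\lambda h_0)$, then
\[
\cE_n\le2\bar\delta+\frac{n_0^\gamma\,\cE_0+CK^{2\gamma}}{(n+n_0)^\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y_n:=\cE_n-2\bar\delta$. By \eqref{eq:step},
\begin{equation}\label{eq:rec}
y_{n+1}\le\Big(1-\frac{\lambda h_n}2\Big)y_n+h_n|w^{(n)}|^2\Big(C_0K^{2\gamma-2}h_n^\gamma-\frac\mu{4\beta}\Big).
\end{equation}
The last term is at most $C_0h_n(h_nK^2)^\gamma$, and summing a geometric series gives (a). In case (b) the last term is nonpositive.

For (c), let $x:=n+n_0\ge8$. Then \eqref{eq:rec} gives $y_{n+1}\le(1-4/x)y_n+Bx^{-1-\gamma}$ with $B:=C_0(8/\lambda)^{1+\gamma}K^{2\gamma}$. Let $M:=n_0^\gamma\cE_0+B$, so that $y_0\le Mn_0^{-\gamma}$. If $y_n\le Mx^{-\gamma}$, then
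\[
y_{n+1}\le Mx^{-\gamma}(1-2/x)\le M(x+1)^{-\gamma},
\]
because $(1+1/x)^{-\gamma}\ge1-\gamma/x$ and $\gamma\le2$. Induction proves (c).
\end{proof}

For $k=28$, part (b) allows steps of order $\sqrt\mu/K$, and part (c) gives the last-iterate rate $n^{-2}$ with no Fisher condition.

\subsection{Adaptive step sizes}

The cost of a step in \eqref{eq:step} depends only on $h$ and $|w|$, both of which the learner knows. We balance it against a computable upper bound $U_n$ for $\cE_n-2\bar\delta$. Choose $U_0>0$ with $U_0\ge\cE_0$, and set
\begin{equation}\label{eq:rule}
h_n:=\min\bigg\{h_0,\ \frac1{|w^{(n)}|^2}\Big(\frac{\lambda U_n}{4C_0}\Big)^{1/\gamma}\bigg\},
\qquad
U_{n+1}:=\Big(1-\frac{\lambda h_n}4\Big)U_n ,
\end{equation}
with $h_n:=h_0$ if $w^{(n)}=0$. The rule does not use $K$, $\mu$, $\bar\delta$ or the target accuracy.

\begin{theorem}[Iteration complexity]\label{thm:adaptive}
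Let Assumptions~\ref{ass:reg} and~\ref{ass:iter} hold with the steps \eqref{eq:rule}. Then $\cE_n\le U_n+2\bar\delta$ for every $n$. For $0<\ve<U_0$ with $\ve\ge\bar\delta$, the index $N(\ve):=\min\{n:U_n\le\ve\}$ satisfies
\begin{equation}\label{eq:N}
N(\ve)\le C\bigg(1+\log\frac{U_0}\ve+\frac{K^2}{(\ve+\mu K^2)^{1/\gamma}}\bigg),
\end{equation}
and $\cE_n\le3\ve$ for all $n\ge N(\ve)$. For $k=28$, the last term in \eqref{eq:N} is at most $\min\{K^2/\sqrt\ve,\ K/\sqrt\mu\}$.
\end{theorem}

\begin{proof}[Proof sketch]
The bound on $\cE_n$ follows from \eqref{eq:step} by induction. Consider the iterations during which $U_n$ falls from $2u$ to $u$. Their step sizes sum to $O(1)$, so $\sum h_n|w^{(n)}|^2=O(K^2)$. The Fisher term in \eqref{eq:step} bounds the same sum by $O(u/\mu)$. Each step shorter than $h_0$ contributes at least a multiple of $u^{1/\gamma}$ to this sum. The number of such steps is therefore $O(u^{-1/\gamma}\min\{K^2,u/\mu\})$, and these bounds form two geometric series over the dyadic values of $u$.
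\end{proof}

In \cite{HQZZ}, and in Assumption~\ref{ass:iter}, the iterates are assumed to stay in $\Theta_0$. With the rule \eqref{eq:rule}, this follows from a condition on a sublevel set.

\begin{proposition}[Confinement]\label{prop:confine}
Let Assumption~\ref{ass:reg} hold with $\Theta_0$ closed in $\R^p$ and $\theta^{(0)}\in\Theta_0$. Suppose that $\{\theta\in\Theta_0:\cE(\theta)\le U_0+2\bar\delta\}$ lies in the interior of $\Theta_0$. Suppose also that every admissible step $(\theta^{(n)},w^{(n)},h)$ with $h\le h_n$ has error at most $\bar\delta$. Then all steps of \eqref{eq:rule} are admissible.
\end{proposition}

\begin{proof}
Assume inductively that $\theta^{(n)}\in\Theta_0$ and $\cE_n\le U_n+2\bar\delta$, so that $\theta^{(n)}$ is an interior point. There is then a largest $h\in(0,h_n]$ for which $(\theta^{(n)},w^{(n)},h)$ is admissible. Since $C_0(h|w^{(n)}|^2)^\gamma\le\lambda U_n/4$, inequality \eqref{eq:step} bounds $\cE$ at the endpoint by $(1-\lambda h/4)U_n+2\bar\delta$. The endpoint is thus interior, which forces $h=h_n$ and completes the induction.
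\end{proof}

\begin{remark}[The on-policy Fisher matrix]\label{rem:onpolicy}
For $k=28$, the Fisher condition may be imposed under $\rho^\pi$ instead of $\rho'$. Proposition~\ref{prop:fisher} with $(\pi_1,\pi_2)=(\pi',\pi)$, together with \eqref{eq:hell} and \eqref{eq:KLstep} below, gives
\[
\iint q^2\pi\,\rd\rho^\pi\le\|q\|^2+C|w|^2\big(h\|q\|+h^2|w|^2\big)\le2\|q\|^2+C(h|w|^2)^2 .
\]
After $C_0$ is enlarged, \eqref{eq:step} therefore holds with $\frac12\iint q^2\pi\,\rd\rho^\pi$ in place of $w^\top Fw$. Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} then hold with $\mu/2$ in place of $\mu$.
\end{remark}

\section{Sharpness}\label{sec:sharp}

Both results of this section use one control problem. Let $d=m=1$, $\A=\R$ with Lebesgue measure, $\beta=\lambda=1$ and $s_0=0$, and take
\begin{equation}\label{eq:model}
b(s,a)=a,\qquad\sigma(s,a)=1,\qquad r(s,a)=s-\tfrac12a^2,\qquad\pi^\theta(\cdot|s)=\mathcal N\big(1+f(\theta),1\big),
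\end{equation}
where $f\in C^2(\R^p)$. Under $\pi^\theta$ the state is $(1+f)t+W_t$, so $V^{\pi^\theta}(s)=s-f^2/2+c$ for an absolute constant $c$. The policy $\pi^*=\mathcal N(1,1)$ has zero advantage and is optimal. Direct computation gives
\begin{equation}\label{eq:modelformulas}
A^{\pi^\theta}=-f\,(a-1-f),\qquad
\nt\log\pi^\theta=(a-1-f)\nabla f,\qquad
F=\nabla f\,\nabla f^\top,\qquad
\cE=f^2 .
\end{equation}
The optimality gap equals $\cE/2$. Assumption~\ref{ass:reg} holds with $k=28$ and $\beta_0=0$ on any set where $|f|$, $|\nabla f|$ and $|\nabla^2f|_{\rm op}$ are bounded, and $\Lambda$ depends only on these bounds.

\subsection{The error floor}

We use the redundant quadratic parametrization of \cite[Remark 4.4]{HQZZ}, for which the floor can be computed exactly in this model.

\begin{proposition}[The floor is attained]\label{prop:floor}
Let $f(\theta)=\theta_1+\theta_2^2/2$ and $\Theta_0=[-1,1]^2$. Let $K\ge1$, $h>0$ and $\eta\ge0$ satisfy $hK^2+\eta\le1/4$. There is a sequence of admissible steps of size $h$, with $|w^{(n)}|\le2K$ and $\delta_n\le7\eta^2$, such that
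\[
\lim_{n\to\infty}\cE_n=\big(\eta+\tfrac12hK^2\big)^2 .
\]
\end{proposition}

\begin{proof}
Start from $\theta^{(0)}=0$ and write $f_n:=f(\theta^{(n)})$. Take $w_2^{(n)}=(-1)^nK$ and $w_1^{(n)}=\eta-f_n-\theta_2^{(n)}w_2^{(n)}$. Then $\theta_2^{(n)}\in\{0,hK\}$ and $w^{(n)}\cdot\nabla f=\eta-f_n$, so
\[
f_{n+1}=(1-h)f_n+h\big(\eta+\tfrac12hK^2\big).
\]
Thus $f_n$ increases from $0$ to $\eta+hK^2/2\le1/4$. It follows that $\theta^{(n)}\in\Theta_0$ and $|w_1^{(n)}|\le1/2$. By \eqref{eq:modelformulas}, $\Delta=\eta(a-1-f_n)$. Hence $\|\Delta\|^2=\eta^2$ and $\|\Delta\|_*^2=\eta^2(2+f_n^2)\le3\eta^2$, which gives $\delta_n\le7\eta^2$.
\end{proof}

For $k=28$, both residual terms in \eqref{eq:fixed} are therefore sharp up to constant factors.

\subsection{A lower bound on the number of iterations}

Let $L$ be the absolute constant fixed in the proof of Theorem~\ref{thm:lower}. Define $\mathcal F_p(K,\mu)$ as the set of $f\in C^2(\R^p)$ with $|f(0)|\le1/2$ and $|\nabla^2f|_{\rm op}\le L$ such that
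\[
|\nabla f|\le L,\qquad |f|\le K|\nabla f|,\qquad|\nabla f|^2\ge\mu
\qquad\text{on }\Theta_0:=\{|f|\le1\}.
\]
For such an $f$, the natural gradient direction is $w=-f\nabla f/|\nabla f|^2$, with $w=0$ where $f=0$. On $\Theta_0$ it satisfies $\Delta=0$, $|w|\le K$ and $w^\top Fw\ge\mu|w|^2$. Proposition~\ref{prop:confine} and Theorem~\ref{thm:adaptive} apply with $\theta^{(0)}=0$, $U_0=1/4$ and $\bar\delta=0$. For $\ve<1/4$, the rule \eqref{eq:rule} therefore reaches $\cE\le\ve$ within
\begin{equation}\label{eq:classupper}
C\Big(\log\frac1\ve+\frac{K^2}{\sqrt{\ve+\mu K^2}}\Big)
\end{equation}
iterations, with $C$ absolute. Until then its iterates stay in a ball whose radius does not depend on $p$.

A \emph{local algorithm} knows the control problem \eqref{eq:model} but not $f$. It chooses points of $\R^p$ one at a time, each as a measurable function of a random seed and of the earlier answers. The answer at a point is the triple $(f,\nabla f,\nabla^2f)$. This triple determines the policy, its first two derivatives in $\theta$, its value function, its advantage and its occupancy measure. The model covers vanilla and natural gradients, momentum, TRPO and PPO, provided that each trial point or inner update is counted as a query.

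\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge2$, $\ve>0$ and $\mu\ge0$ satisfy $\ve+\mu K^2\le10^{-6}$, and let $M>0$. There are a dimension $p$ and an integer
\[
T\ge\frac{K^2}{5000\sqrt{\ve+\mu K^2}}
\]
with the following property. For every local algorithm whose queries lie in $\{|\theta|\le M\}$, there is $f\in\mathcal F_p(K,\mu)$ such that, with probability at least $1/2$, each of the first $T$ queries has $\cE>\ve$.
\end{theorem}

\begin{proof}[Proof sketch]
We use a chain of $T$ hidden coordinates, of which each query reveals at most one. A tail attached to the last coordinate keeps the gradient away from zero and lets $f$ reach the value $0$. After rescaling, the chain belongs to $\mathcal F_p(K,\mu)$, and $f>\sqrt\ve$ until the last coordinate is found.
\end{proof}

The bound matches \eqref{eq:classupper} up to the additive logarithm. For $\mu=0$ it matches up to a constant factor, so the rate $n^{-2}$ is optimal among dimension-independent rates.

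\section{Conclusion}

Without any Fisher condition, natural policy gradient for controlled diffusions has a step-size residual of order $h^2$ and converges at the rate $n^{-2}$, up to a floor that is quadratic in the approximation error. With a Fisher bound $\mu$, the cost of poor conditioning is an additive term of order $\mu^{-1/2}$. These orders are sharp when moments of order $28$ are available. With eight moments we obtain the exponent $7/6$ in place of $2$, and we do not know whether it is optimal. As in \cite{HQZZ}, the bounds take the critic and regression errors as inputs; we do not estimate how much data is needed to make them small.

\begin{thebibliography}{99}

\bibitem{AKLM} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{J. Mach. Learn. Res.}, 22(98):1--76, 2021.

\bibitem{AYR} C.~Alfano, R.~Yuan, and P.~Rebeschini. A novel framework for policy mirror descent with general parameterization and linear convergence. In \emph{NeurIPS}, 2023.

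\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CHS} S.~Cayci, N.~He, and R.~Srikant. Convergence of entropy-regularized natural policy gradient with linear function approximation. \emph{SIAM J. Optim.}, 2024. arXiv:2106.04096.

\bibitem{HQZZ} M.~Hernandez, X.~Qing, M.~Zhou, and Y.~Zhu. Continuous-time policy gradient from discrete data: Convergence analysis and model-free algorithms. arXiv:2610.28580, 2026.

\bibitem{JZ} Y.~Jia and X.~Y. Zhou. q-Learning in continuous time. \emph{J. Mach. Learn. Res.}, 24(161):1--61, 2023.

\bibitem{Kakade} S.~M. Kakade. A natural policy gradient. In \emph{NeurIPS}, 2001.

\bibitem{KSSZ} B.~Kerimkulov, D.~\v{S}i\v{s}ka, {\L}.~Szpruch, and Y.~Zhang. Mirror descent for stochastic control problems with measure-valued controls. \emph{Stochastic Process. Appl.}, 190:104765, 2025.

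\bibitem{LZBY} Y.~Liu, K.~Zhang, T.~Ba\c{s}ar, and W.~Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. In \emph{NeurIPS}, 2020.

\bibitem{Nes} Yu.~Nesterov. Modified Gauss--Newton scheme with worst case guarantees for global performance. \emph{Optim. Methods Softw.}, 22(3):469--483, 2007.

\bibitem{PT} B.~Polyak and A.~Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810, 2017.

\bibitem{RSZ} C.~Reisinger, W.~Stockinger, and Y.~Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. \emph{SIAM J. Control Optim.}, 61(6):3526--3558, 2023.

\bibitem{SSZ} D.~Sethi, D.~\v{S}i\v{s}ka, and Y.~Zhang. Entropy annealing for policy mirror descent in continuous time and space. \emph{SIAM J. Control Optim.}, 63(4):3006--3041, 2025.

\bibitem{WZZ} H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.}, 21(198):1--34, 2020.

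\bibitem{YZYZ} C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

\bibitem{YDT} W.~Yu, Q.~Du, and W.~Tang. A proximal gradient algorithm for entropy-regularized stochastic control: A convergence rate analysis. arXiv:2612.14350, 2026.

\bibitem{YDGLX} R.~Yuan, S.~S. Du, R.~M. Gower, A.~Lazaric, and L.~Xiao. Linear convergence of natural policy gradient methods with log-linear policies. In \emph{ICLR}, 2023.

\bibitem{YG} N.~Yudin and A.~Gasnikov. Optimal Gauss--Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

\bibitem{ZTY} H.~Zhao, W.~Tang, and D.~Yao. Policy optimization for continuous reinforcement learning. In \emph{NeurIPS}, 2023.

\bibitem{ZL} M.~Zhou and J.~Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. \emph{SIAM J. Control Optim.}, 63(4):2605--2631, 2025.

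\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Auxiliary estimates}

Assumption~\ref{ass:reg} is in force throughout this subsection. By (i) and \eqref{eq:moments}, every $\pi\in\Pi_0$ satisfies $|b^\pi|+|\sigma^\pi|\le C\jp{s}$, since $|\sigma^\pi|^2=\int|\sigma|^2\pi$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pdl}}]
The growth bound follows from (i), (iii) and (iv). The identity $\int A^\pi\pi=0$ is the equation for $V^\pi$ in (iv).

Let $(s_t)$ follow $\widehat\pi$ from $\rho_0$. By (ii), $\int_0^\infty e^{-\beta t}\E\jp{s_t}^8\,\rd t<\infty$. The stochastic integral in It\^o's formula for $e^{-\beta t}V^\pi(s_t)$ is therefore a martingale, and $e^{-\beta t}\E|V^\pi(s_t)|\to0$ along some sequence $t\to\infty$. Hence
\[
\beta J[\pi]=\int(\beta V^\pi-\cL^{\widehat\pi}V^\pi)\,\rd\rho^{\widehat\pi}.
\]
Fubini's theorem gives $\beta J[\widehat\pi]=\int r_\lambda^{\widehat\pi}\,\rd\rho^{\widehat\pi}$. Subtract, and use
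\[
r_\lambda^{\widehat\pi}+\cL^{\widehat\pi}V^\pi-\beta V^\pi=\int A^\pi\widehat\pi-\lambda\KL{\widehat\pi}{\pi}.\qedhere
\]
\end{proof}

\begin{lemma}[Weighted coupling]\label{lem:coupling}
Let $X$ and $Y$ solve \eqref{eq:sde} for $\pi_1\in\Pi_0$ and $\pi_2\in\Pi_0$, with the same Brownian motion and $X_0=Y_0\sim\rho_0$. Let $\tau$ be an independent exponential time of rate $\beta$, and put $S_t:=1+\sup_{u\le t}|X_u|+\sup_{u\le t}|Y_u|$. Then
\[
\E\,S_\tau^k\le C,
\qquad
\E\big[S_\tau^{-4}|X_\tau-Y_\tau|^2\big]\le C\int H^2(\pi_1,\pi_2)\,\rd\rho^{\pi_1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the running maximum.}
Include $\tau$ in the initial $\sigma$-field, so that it is a stopping time. The function $\phi(x):=(1+|x|^2)^{k/2}$ satisfies $|\cL^{\pi_1}\phi|+|\sigma^{\pi_1}\nabla\phi|\le C\phi$. Put
\[
I:=\int_0^\tau\phi(X_t)\,\rd t,
\qquad
\tau_j:=\tau\wedge\inf\{t:|X_t|\ge j\},
\qquad
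M_j:=\sup_{t\le\tau_j}\phi(X_t).
\]
By (ii), $\E I=\beta^{-1}\int\phi\,\rd\rho^{\pi_1}\le C$. Also $M_j\le\phi(X_0)+(1+j^2)^{k/2}$ is integrable. It\^o's formula and the Burkholder--Davis--Gundy inequality give
\[
\E M_j\le\E\phi(X_0)+C\,\E I+C\,\E(M_jI)^{1/2}\le C+\tfrac12\E M_j .
\]
Letting $j\to\infty$ yields $\E\sup_{t\le\tau}\phi(X_t)\le C$. The same argument applies to $Y$, and the first claim follows.

\emph{Step 2: the coefficients.}
Write $H:=H(\pi_1,\pi_2)$. By \eqref{eq:hell}, (i) and \eqref{eq:moments},
\[
|b^{\pi_1}-b^{\pi_2}|\le C\jp{s}H,
\qquad
|\Sigma^{\pi_1}-\Sigma^{\pi_2}|\le C\jp{s}^2H.
\]
The matrix $D:=\sigma^{\pi_1}-\sigma^{\pi_2}$ satisfies $\sigma^{\pi_1}D+D\sigma^{\pi_2}=\Sigma^{\pi_1}-\Sigma^{\pi_2}$. Take the Frobenius product with $D$ and use $\sigma^{\pi_i}\succeq\Lambda^{-1/2}I_d$. This gives $2\Lambda^{-1/2}|D|\le|\Sigma^{\pi_1}-\Sigma^{\pi_2}|$, and so $|D|\le C\jp{s}^2H$.

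\emph{Step 3: the weighted distance.}
Let $\xi:=X-Y$ and $\beta_1:=(\beta_0+\beta)/2$. By (iv) for $\pi_2$ and Step 2, the drift of $|\xi_t|^2$ is
\begin{align*}
&2\xi\cdot\big(b^{\pi_1}(X)-b^{\pi_2}(Y)\big)+|\sigma^{\pi_1}(X)-\sigma^{\pi_2}(Y)|^2\\
&\qquad\le\beta_0|\xi|^2+2|\xi|\,|b^{\pi_1}(X)-b^{\pi_2}(X)|+2|D(X)|^2
\le\beta_1|\xi|^2+C\jp{X}^4H^2(X).
\end{align*}
The process $S_t^{-4}$ is continuous, adapted and nonincreasing, and $\jp{X_t}\le S_t$. The product rule therefore gives
\[
\rd\big(e^{-\beta t}S_t^{-4}|\xi_t|^2\big)\le e^{-\beta t}\big(-(\beta-\beta_1)S_t^{-4}|\xi_t|^2+CH^2(X_t)\big)\rd t+\rd N_t
\]
for a continuous local martingale $N$. Localize $N$, take expectations, and use $\xi_0=0$. Monotone convergence yields
\[
(\beta-\beta_1)\,\E\int_0^\infty e^{-\beta t}S_t^{-4}|\xi_t|^2\,\rd t\le C\,\E\int_0^\infty e^{-\beta t}H^2(X_t)\,\rd t .
\]
Multiplying by $\beta$ gives the second claim.
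\end{proof}

\begin{lemma}[Expansion of one step]\label{lem:expand}
For an admissible step, put $\zeta:=h|w|$, $Z:=\log(\pi'/\pi)$ and $R:=Z-hq$. Then $|R|\le\Lambda\zeta^2\ell^2$ and $\int q\,\pi=0$. Moreover,
\begin{align}
|\pi'-\pi-hq\pi|&\le C\zeta^2\ell^4\pi+C(\zeta\ell^2)^{2\gamma}(\pi+\pi'),\label{eq:density}\\
\KL{\pi}{\pi'}+\KL{\pi'}{\pi}&\le Ch^2\int q^2\pi+C\zeta^{2\gamma}\jp{s}^8.\label{eq:KLstep}
\end{align}
\end{lemma}

\begin{proof}
By (v) and Taylor's theorem along the segment, $|Z|\le\Lambda\zeta\ell^2$, $|hq|\le\Lambda\zeta\ell^2$ and $|R|\le\Lambda\zeta^2\ell^2$. We prove \eqref{eq:density} together with
\begin{equation}\label{eq:pointKL}
Z(\pi'-\pi)\le Ch^2q^2\pi+C(\zeta\ell^2)^{2\gamma}(\pi+\pi').
\end{equation}
Where $\zeta\ell^2>1$, both left-hand sides are at most $C\zeta\ell^2(\pi+\pi')$, and both claims follow from $2\gamma\ge1$.

Where $\zeta\ell^2\le1$, we have $|Z|\le\Lambda$. Thus $|e^Z-1-Z|\le CZ^2$ and $Z(e^Z-1)\le CZ^2$. The identity $\pi'-\pi-hq\pi=(e^Z-1-Z+R)\pi$ gives \eqref{eq:density}. For \eqref{eq:pointKL}, use $Z^2\le2h^2q^2+2R^2$ and
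\[
R^2\le\Lambda^2(\zeta\ell^2)^4\le\Lambda^2(\zeta\ell^2)^{2\gamma},
\]
which holds because $\ell\ge1$ and $2\gamma\le4$.

The integral of $Z(\pi'-\pi)$ over $\A$ is the left-hand side of \eqref{eq:KLstep}. Since $4\gamma\le8$, \eqref{eq:KLstep} follows from \eqref{eq:pointKL} and \eqref{eq:moments}.

Finally, integrate \eqref{eq:density} over $\A$ for the admissible step $(\theta,w,uh)$ with $u\in(0,1]$. For each $s$ this gives $uh|\int q\,\pi|=O(u^2)$ as $u\to0$. Hence $\int q\,\pi=0$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fisher}}]
By homogeneity, assume $|w|=1$. Let $g(s):=\int q^2\pi^\theta$ and $\ell_{xy}:=1+|x|+|y|$. By (v) and \eqref{eq:moments}, $0\le g(s)\le C\jp{s}^4$. Also,
\begin{align*}
|g(x)-g(y)|&\le\int_\A|q(x,a)^2-q(y,a)^2|\,\pi^\theta(a|x)\,\nu(\rd a)+\int_\A q(y,a)^2\,|\pi^\theta(a|x)-\pi^\theta(a|y)|\,\nu(\rd a)\\
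&\le C\ell_{xy}^4|x-y|+C\jp{y}^4\ell_{xy}^8|x-y|.
\end{align*}
The first integral was bounded by (v), and the second by (iii) together with $q(y,a)^2\le C\jp{y}^4(1+|a|^8)$. Since $0<2\alpha\le1$, we obtain
\[
|g(x)-g(y)|\le C\min\{\ell_{xy}^4,\ \ell_{xy}^{12}|x-y|\}\le C\ell_{xy}^{4+16\alpha}|x-y|^{2\alpha}.
\]
In the coupling of Lemma~\ref{lem:coupling}, $X_\tau\sim\rho^{\pi_1}$ and $Y_\tau\sim\rho^{\pi_2}$. By H\"older's inequality,
\begin{align*}
\E|g(X_\tau)-g(Y_\tau)|
&\le C\,\E\Big[S_\tau^{4+20\alpha}\big(S_\tau^{-4}|X_\tau-Y_\tau|^2\big)^\alpha\Big]\\
&\le C\Big(\E\,S_\tau^{(4+20\alpha)/(1-\alpha)}\Big)^{1-\alpha}\Big(\E\big[S_\tau^{-4}|X_\tau-Y_\tau|^2\big]\Big)^\alpha .
\end{align*}
By \eqref{eq:exponents}, $(4+20\alpha)/(1-\alpha)=k$. Lemma~\ref{lem:coupling} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:step}}]
Assume $h\le1$, and use the notation of Definition~\ref{def:step} and Lemma~\ref{lem:expand}. Write $A:=A^\pi$, $\cE:=\cE(\theta)$, $\cD:=\cD(\theta)$, and
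\[
\cR:=h(h|w|^2)^\gamma .
\]
Since $\zeta^2=h\cdot h|w|^2$ and $\alpha+1/\gamma=1$, Young's inequality gives, for each $c>0$ and all $x\ge0$,
\begin{equation}\label{eq:young}
\zeta^2x^\alpha\le c\,hx+C_c\,\cR,
\qquad\text{and also}\qquad
\zeta^{2\gamma}=h^{\gamma-1}\cR\le\cR .
\end{equation}
The quantities $\|A\|^2$ and $\cD$ are bounded by $C$, and $\alpha\le1/2$. Hence
\begin{equation}\label{eq:roots}
\|A\|\le C\|A\|^{2\alpha},\qquad\sqrt\cD\le C\cD^\alpha .
\end{equation}

\emph{Step 1: increase of the objective.}
Multiply \eqref{eq:density} by $|A|\le C\ell^3$ and integrate. The first term is handled by the Cauchy--Schwarz inequality and the eighth moment. The second has degree $3+4\gamma\le k$, so \eqref{eq:moments} applies to it. Since $\int A\pi=0$, we obtain
\[
\iint A\,\pi'\,\rd\rho'\ge h\iint Aq\,\pi\,\rd\rho'-C\zeta^2\|A\|-C\zeta^{2\gamma}.
\]
By polarization, $2\iint Aq\,\pi\,\rd\rho'=\|A\|^2+\|q\|^2-\|\Delta\|^2$. By \eqref{eq:roots} and \eqref{eq:young}, $C\zeta^2\|A\|\le\frac h2\|A\|^2+C\cR$. By \eqref{eq:KLstep}, $\int\KL{\pi'}{\pi}\,\rd\rho'\le Ch^2\|q\|^2+C\cR$. Lemma~\ref{lem:pdl} now gives
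\begin{equation}\label{eq:Jgain}
\beta\big(J[\pi']-J[\pi]\big)\ge\Big(\frac h2-Ch^2\Big)\|q\|^2-\frac h2\|\Delta\|^2-C\cR .
\end{equation}

\emph{Step 2: change of the relative entropy.}
We have $\cD(\theta')-\cD=-\iint Z\,\pi^*\,\rd\rho^*$ and $Z=hA+h\Delta+R$. Since $\int q\,\pi=0$,
\[
\int R\,\pi=\int Z\,\pi=-\KL{\pi}{\pi'}.
\]
Together with \eqref{eq:E}, this gives the identity
\begin{equation}\label{eq:Dchange}
\cD(\theta')-\cD=-\beta h\,\cE-h\iint\Delta\,\pi^*\,\rd\rho^*-\iint R\,(\pi^*-\pi)\,\rd\rho^*+B,
\qquad
B:=\int\KL{\pi}{\pi'}\,\rd\rho^*.
\end{equation}
By \eqref{eq:hell}, $|R|\le\Lambda\zeta^2\ell^2$ and \eqref{eq:roots},
\begin{equation}\label{eq:Rterm}
\Big|\iint R\,(\pi^*-\pi)\,\rd\rho^*\Big|\le C\zeta^2\int\jp{s}^2H(\pi^*,\pi)\,\rd\rho^*\le C\zeta^2\sqrt\cD\le C\zeta^2\cD^\alpha .
\end{equation}

\emph{Step 3: estimate of $B$.}
By \eqref{eq:KLstep}, $B$ is finite and $B\le Ch^2\iint q^2\pi\,\rd\rho^*+C\zeta^{2\gamma}$. The triangle inequality for $H$ and \eqref{eq:hell} give
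\[
\int H^2(\pi^*,\pi')\,\rd\rho^*\le2\cD+2B.
\]
Proposition~\ref{prop:fisher} with $(\pi_1,\pi_2)=(\pi^*,\pi')$ therefore yields
\[
B\le Ch^2\|q\|^2+C\zeta^2\big(\cD^\alpha+B^\alpha\big)+C\zeta^{2\gamma}.
\]
By Young's inequality, $C\zeta^2B^\alpha\le B/2+C\zeta^{2\gamma}$. Absorbing $B/2$ gives
\begin{equation}\label{eq:Bterm}
B\le Ch^2\|q\|^2+C\zeta^2\cD^\alpha+C\cR .
\end{equation}

\emph{Step 4: the transfer error.}
Let $\mathsf t:=|\iint\Delta\,\pi^*\,\rd\rho^*|$. Since $\int\Delta\,\pi=0$, we may replace $\pi^*$ by $\pi^*-\pi$ in this integral. By \eqref{eq:hell} and the Cauchy--Schwarz inequality,
\[
\mathsf t\le\sqrt{2\cD}\,\|\Delta\|_*\le\frac\lambda4\cD+\frac2\lambda\|\Delta\|_*^2 .
\]
Because $\lambda\cD/\beta\le\cE$, it follows that
\begin{equation}\label{eq:transfer}
\frac{\lambda h}\beta\,\mathsf t\le\frac{\lambda h}4\cE+\frac h\beta\min\{\lambda\mathsf t,\ 2\|\Delta\|_*^2\}.
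\end{equation}

\emph{Step 5: conclusion.}
Insert \eqref{eq:Jgain}--\eqref{eq:transfer} into
\[
\cE(\theta')-\cE=-\big(J[\pi']-J[\pi]\big)+\frac\lambda\beta\big(\cD(\theta')-\cD\big).
\]
With the definition \eqref{eq:delta} of $\delta$, we obtain, for a constant $C_1$ of the usual type,
\[
\cE(\theta')-\cE\le-\frac{3\lambda h}4\cE-\Big(\frac h{2\beta}-C_1h^2\Big)\|q\|^2+\lambda h\delta+C_1\zeta^2\cD^\alpha+C_1\cR .
\]
By \eqref{eq:young} and \eqref{eq:E}, $C_1\zeta^2\cD^\alpha\le\frac{\lambda h}4\cE+C\cR$. Take $h_0:=\min\{1,1/\lambda,1/(4\beta C_1)\}$. Since $\|q\|^2=w^\top Fw$, inequality \eqref{eq:step} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adaptive}}]
\emph{Step 1: the bound on $\cE_n$.}
By \eqref{eq:rule}, $C_0(h_n|w^{(n)}|^2)^\gamma\le\lambda U_n/4$. So \eqref{eq:step} gives
\begin{equation}\label{eq:adstep}
\cE_{n+1}+\frac{\mu}{4\beta}h_n|w^{(n)}|^2\le\Big(1-\frac{\lambda h_n}2\Big)\cE_n+\lambda h_n\Big(\frac{U_n}4+\bar\delta\Big).
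\end{equation}
If $\cE_n\le U_n+2\bar\delta$, the right-hand side is at most $U_{n+1}+2\bar\delta$. The first claim follows by induction.

\emph{Step 2: dyadic levels.}
For $j\ge0$, let $u_j:=2^j\ve$ and $I_j:=\{n:u_j<U_n\le2u_j\}$. Since $U_n$ decreases, each $I_j$ consists of consecutive integers, and $N(\ve)=\sum_j|I_j|$. At most $1+\log_2(U_0/\ve)$ levels are nonempty. For $n_1\le n_2$ in $I_j$,
\[
\frac12<\frac{U_{n_2}}{U_{n_1}}\le\exp\Big(-\frac\lambda4\sum_{n_1\le n<n_2}h_n\Big).
\]
As $\lambda h_{n_2}\le1$ and $\log2+1/4<1$, we conclude that
\begin{equation}\label{eq:leveltime}
\sum_{n\in I_j}h_n\le\frac4\lambda .
\end{equation}
On $I_j$ the steps are bounded below by a positive number, so $I_j$ is finite. By \eqref{eq:leveltime}, each level contains at most $4/(\lambda h_0)$ steps of size $h_0$. These steps account for the first two terms of \eqref{eq:N}.

\emph{Step 3: short steps.}
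Let $P_j:=\sum_{n\in I_j}h_n|w^{(n)}|^2$. By \eqref{eq:leveltime}, $P_j\le4K^2/\lambda$. Next, sum \eqref{eq:adstep} over $I_j$. Using $\cE_n\ge0$, Step 1, \eqref{eq:leveltime} and $\bar\delta\le\ve\le u_j$, we get
\[
\frac\mu{4\beta}P_j\le(2u_j+2\bar\delta)+4\Big(\frac{u_j}2+\bar\delta\Big)\le10u_j .
\]
A step in $I_j$ with $h_n<h_0$ has $h_n|w^{(n)}|^2\ge(\lambda u_j/(4C_0))^{1/\gamma}$. The number of such steps in $I_j$ is therefore at most $Cu_j^{-1/\gamma}\min\{K^2,u_j/\mu\}$, where $u_j/0:=\infty$.

Let $v:=\max\{\ve,\mu K^2\}$. The levels with $u_j\ge v$ contribute at most
\[
CK^2\sum_{u_j\ge v}u_j^{-1/\gamma}\le CK^2v^{-1/\gamma}.
\]
Levels with $u_j<v$ exist only if $v=\mu K^2$. Since $1-1/\gamma\ge1/7$, they contribute at most
\[
\frac C\mu\sum_{u_j<v}u_j^{1-1/\gamma}\le\frac C\mu\,v^{1-1/\gamma}=CK^2v^{-1/\gamma}.
\]
As $2v\ge\ve+\mu K^2$, this proves \eqref{eq:N}. For $n\ge N(\ve)$, Step 1 gives $\cE_n\le\ve+2\bar\delta\le3\ve$.
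\end{proof}

By \eqref{eq:leveltime}, the path of the iterates up to time $N(\ve)$ has length at most $4K\lambda^{-1}(1+\log_2(U_0/\ve))$. This justifies the statement after \eqref{eq:classupper}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Step 1: the chain.}
Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let
\[
\Phi(x):=4+2\arctan x,
\qquad
\Gamma(x):=\int_0^x|y|\,\Psi(|y|)\,\rd y .
\]
Then $0<\Phi<8$, and $\Phi'$ is positive, even, and at least $1$ on $[-1,1]$. The function $\Gamma$ is smooth and nondecreasing, vanishes on $[-1/2,1/2]$, has bounded second derivative, and satisfies $(x^2-1)/2\le|\Gamma(x)|\le x^2/2$. For $x\in\R^T$ and $1\le j\le T$, define
\[
G_j(x):=-\Phi(x_1)+\sum_{i=2}^j\big[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\big],
\qquad
G(x):=G_T(x)-\Gamma(x_T).
\]
The function $G_T$ has the form used in \cite{CDHS}. We need three properties.

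(G1) We have $|G_T|\le8T$. There is an absolute constant $L_0$ with $|\nabla^2G|_{\rm op}\le L_0$ and $|\nabla G|\le L_0\sqrt T+|x_T|$. Indeed, at most one of $\Psi(\pm x)$ is nonzero, the partial derivatives of $G_T$ are uniformly bounded, and $\nabla^2G$ is tridiagonal with uniformly bounded entries. We set $L:=L_0+2$.

(G2) We have $|\nabla G|\ge\max\{1,|x_T|\}$. Every term in $G$ is nonincreasing in every coordinate, so there is no cancellation in the partial derivatives. If $|x_T|\ge1$, then $-\partial_TG\ge\Gamma'(x_T)=|x_T|$. Otherwise, let $j$ be the first index with $|x_j|<1$. Either $j=1$, or $\Psi(x_{j-1})+\Psi(-x_{j-1})=1$. In both cases $-\partial_jG\ge\Phi'(x_j)\ge1$.

(G3) If $j\le T$ and $|x_i|<1/2$ for all $i\ge j$, then $G=G_j$ in a neighborhood of $x$. The function $G_j$ depends only on $x_1,\dots,x_j$.

\emph{Step 2: scaling.}
Put
\[
\varrho:=\frac{70\sqrt{\ve+\mu K^2}}K,
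\qquad
T:=\Big\lfloor\frac K{34\varrho}\Big\rfloor .
\]
Then $K\varrho\le0.07$, so $\varrho\le1$ and $K/(34\varrho)\ge1$. Hence $T\ge K/(68\varrho)$, which gives the stated bound on $T$. We also have
\begin{equation}\label{eq:scales}
17\varrho T\le K/2,\qquad17\varrho^2T\le1/2,\qquad\varrho^2T\ge K\varrho/68>\sqrt\ve,\qquad\varrho^2\ge\mu .
\end{equation}
For a $p\times T$ matrix $O$ with orthonormal columns $o_1,\dots,o_T$, define
\[
f_O(\theta):=\varrho^2\big(9T+G(x)\big),\qquad x:=O^\top\theta/\varrho .
\]
By (G1),
\begin{equation}\label{eq:range}
\varrho^2T\le f_O(\theta)+\varrho^2\Gamma(x_T)\le17\varrho^2T .
\end{equation}

We check that $f_O\in\mathcal F_p(K,\mu)$. By \eqref{eq:scales} and \eqref{eq:range}, $|f_O(0)|\le1/2$. By (G1), $|\nabla^2f_O|_{\rm op}\le L_0$. By (G2), $|\nabla f_O|\ge\varrho\max\{1,|x_T|\}\ge\sqrt\mu$.

Now suppose $|f_O(\theta)|\le1$. Then \eqref{eq:range} gives $\varrho^2(x_T^2-1)/2\le3/2$, so $\varrho|x_T|\le2$. It follows that $|\nabla f_O|\le L_0\varrho\sqrt T+2\le L$, and
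\[
|f_O|\le17\varrho^2T+\tfrac12\varrho^2x_T^2\le(17\varrho T+1)\,\varrho\max\{1,|x_T|\}\le K|\nabla f_O|,
\]
where the last step uses $K\ge2$. Thus $f_O\in\mathcal F_p(K,\mu)$. Moreover, by \eqref{eq:scales} and \eqref{eq:range},
\begin{equation}\label{eq:notdone}
|x_T|<1/2\quad\Longrightarrow\quad\cE(\theta)=f_O(\theta)^2>\ve .
\end{equation}

\emph{Step 3: hiding the coordinates.}
Take $p\ge T+8T^2M^2/\varrho^2$. Draw $O$ uniformly at random, independently of the seed of the algorithm. Consider an auxiliary run in which, for $j\le T$, the $j$th query $\widetilde\theta_j$ is answered using the function $\varrho^2(9T+G_j(O^\top\theta/\varrho))$. Then $\widetilde\theta_j$ depends only on the seed and on $o_1,\dots,o_{j-1}$.

Given these variables, each $o_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $p-j+1$. Hence $\E(o_i\cdot\widetilde\theta_j)^2\le M^2/(p-T)$. By Markov's inequality and a union bound, the event
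\[
\Omega:=\big\{|o_i\cdot\widetilde\theta_j|<\varrho/2\ \text{ for all }1\le j\le i\le T\big\}
\]
has probability at least $1-4T^2M^2/(\varrho^2(p-T))\ge1/2$.

On $\Omega$, property (G3) shows that every auxiliary answer equals the true answer for $f_O$. By induction, the first $T$ true queries are $\widetilde\theta_1,\dots,\widetilde\theta_T$. By \eqref{eq:notdone}, each of them has $\cE>\ve$. Fubini's theorem gives a fixed $O$ for which this happens with probability at least $1/2$ over the seed.
\end{proof}

\end{document}
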